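# A SHARP TRANSPORT THRESHOLD AND NONPARAMETRIC ORACLE PROPERTIES FOR $L_1$-REGULARIZED SOFT DECISION TREES ON A GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang [2019] states that least squares with an adaptive penalty on partial derivatives has the oracle properties, provided that the dimension is fixed and the fitted model represents the regression function. We remove both conditions and determine which penalty weights select the right variables. Our trees have piecewise linear gates on a grid. We assume a bounded number of relevant variables and covariates with positive Lipschitz marginal densities.

For every regression function with square-integrable gradient, and $P$ covariates with $\log P=o(n)$, selection under suitable tuning is governed by one number $\kappa$. It is the optimal transport speed of the conditional law of the irrelevant covariates along the normalized gradient of the regression function. The probability of exact selection tends to one if $\kappa<1$ and to zero if $\kappa>1$. Adaptive weights succeed for every positive exponent. Under further smoothness and moment conditions, we also obtain centered asymptotic normality at almost every point, at the minimax rate for the true number of variables.

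## 1 Introduction and Motivation

An observational study of a treatment has to decide which covariates are confounders and which only change the size of the response. When the covariates are many and the functional forms are unknown, this is a problem of nonlinear variable selection. Wang [2019] approaches it by fitting a soft decision tree $f$ that minimizes

$$Q(f)=\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\lambda\sum_{j=1}^P w_j\|\partial_jf\|_n, \tag{1}$$

where $\|\cdot\|_n$ is the empirical $L_2$ norm and the weights $w_j$ come from a pilot fit.

The main theorem of that paper (its Proposition 1 and Result 4) asserts consistent selection and pointwise asymptotic normality. The argument keeps $P$ fixed and expands the likelihood around a true parameter with an invertible information matrix. It therefore does not reach a function that trees can only approximate. Two questions remain:

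- 1 Does criterion (1) have the oracle properties when no finite tree is correct and $P$ is much larger than $n$?
- 2 Which weights work? In particular, when can the pilot be dropped?

We answer both for trees whose gates lie on a grid. The second answer has a simple meaning. When the relevant covariates move, the conditional law of the irrelevant ones moves with them. If it moves fast enough, the fit can lower its penalty by transferring some of its slope to an irrelevant covariate. We find the exact speed at which this starts.

## 2 Related Work

For linear models, the Lasso selects consistently essentially if and only if the irrepresentable condition holds [Zhao and Yu, 2006; Zou, 2006]. Adaptive weights remove that condition [Zou, 2006]. Bach [2008] gives necessary and sufficient conditions for sums of kernel models, and Huang et al. [2010] treat adaptive weights in additive models. In these works the penalty separates over the components of the fit. In (1), all the penalty terms act on one function with arbitrary interactions.

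The derivative penalty is due to Rosasco et al. [2013]. Working in a reproducing kernel space, they prove that the relevant variables are retained and leave the exclusion of irrelevant ones open. Wu and Li [2024] obtain rates for the derivatives of sparse networks and list selection consistency as future work. Dinh and Ho [2020] prove selection consistency for a penalty on network weights without identifiability, but their network is fixed and correctly specified.

Other procedures are known to select consistently in nonparametric models, for example thresholding of estimated gradients [He et al., 2021] or of Fourier statistics [Comminges and Dalalyan, 2012]. The latter authors also show that no method is uniformly consistent once $\log P/n$ exceeds a constant.

Our main contribution is Proposition 1. To our knowledge, it is the first sharp condition for exact selection by the derivative penalty in a nonparametric model. Result 3 then extends both oracle properties of Wang [2019] beyond representable functions.

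Several tools are borrowed. Checking optimality at the restricted minimizer is the usual Lasso technique [Wainwright, 2009]. Lemma 3 is a form of finite element superapproximation [Nitsche and Schatz, 1974]. The description of transport by a continuity equation comes from Benamou and Brenier [2000]. Result 1 is a variant of known spline asymptotics [Huang, 2003].

Section 3 recalls the causal problem and lists the assumptions. Section 4 introduces the trees. Section 5 gives the selection theory, and Section 6 works out the case of two covariates. The proofs are in the appendices.

## 3 Variable Selection in the Potential Outcomes Framework

In the framework of Wang [2019], the outcome regression depends on heterogeneous factors and confounders. The propensity score depends on confounders and instruments. The confounders are found by intersecting the two sets of relevant variables. One false inclusion can thus turn a heterogeneous factor into a confounder, so retaining the relevant variables is not enough.

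We study one such regression. The response may be binary and the errors may be heteroscedastic.

The response $Y$ and a finite or countable list of covariates in $[0,1]$ have a fixed joint law. We observe $n$ independent copies of $Y$ and the first $P=P_n$ covariates. The sequence $P_n$ is nondecreasing, and every covariate is eventually observed. Fix integers $k,r\ge1$ and a constant $c_0>0$.

- **Assumption 1.** $Y=g(X_A)+\varepsilon$ with $E(\varepsilon|X)=0$ and $E\varepsilon^2<\infty$. The set $A$ has $s$ elements, $1\le s\le k$. The function $g$ belongs to the Sobolev space $H^1([0,1]^A)$, and $\partial_jg\ne0$ in $L_2$ for each $j\in A$.
- **Assumption 2.** Every group of at most $2k$ covariates has a density on its unit cube that lies in $[c_0,1/c_0]$ and has Lipschitz constant at most $1/c_0$.
- **Assumption 3** (used only for normality). The derivatives of $g$ of order $r-1$ exist and are Lipschitz. Also $E(\varepsilon^2|X_A)\ge c_0$ and $E(\varepsilon^4|X_A)\le1/c_0$.

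The set $A$ and its size are unknown. The space $H^1$ consists of all square-integrable functions with a finite population penalty, and it contains every Lipschitz function. For $r=1$, the smoothness requirement in Assumption 3 is that $g$ be Lipschitz.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm under the law of $X$. A subscript $n$ marks their empirical versions, and $L_n(f)=\|Y-f\|_n^2$.

## 4 Nonlinear Regression via Soft Decision Tree

### 4.1 Soft Decision Trees on a Grid

A node of a soft tree mixes the outputs of its two children with weights $G(x)$ and $1-G(x)$, where $G$ is its gate [Jordan and Jacobs, 1994]. In place of the logistic function, we use

$$\operatorname{ramp}(t)=\min\{1,\max\{0,t\}\}.$$

Let $1/h$ be an integer. Arrange the gates $\operatorname{ramp}(x_j/h-i)$, $0\le i<1/h$, as a binary search tree. Its leaf weights are the hat functions of the grid with mesh $h$. Stacking these trees over $j\in J$ and varying the leaf values gives every continuous function of $x_J$ that is multilinear on each cell.

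More generally, let $V_{J,h}$ be the space of tensor product splines in $x_J$ of degree $r$, with simple knots on this grid. The construction above is the case $r=1$. For larger $r$, the members are linear combinations of products of ramps. They are again soft trees, since products are formed by grafting and sums by constant gates and rescaled leaves. Put

$$\mathcal T_h=\bigcup_{J\subset\{1,\dots,P\},\ |J|\le k}V_{J,h}.$$

On each $V_{J,h}$, criterion (1) is convex. If $P$ is fixed, one may take $k=P$. There is then no sparsity constraint, and the fit is a single convex program.

### 4.2 Asymptotic Properties of the Oracle Tree

For a tree on $j$ variables, define the mesh

$$h_j=2^{-\lceil(\log_2n)/(2r+j)\rceil}\asymp n^{-1/(2r+j)}.$$

Let $f^{or}$ be the least squares fit in $V_{A,h_s}$. It is linear in the responses, say $f^{or}(x)=\sum_i\alpha_i(x)Y_i$. Define

$$\widehat{se}(x)^2=\sum_{i=1}^n\alpha_i(x)^2\big(Y_i-f^{or}(x)\big)^2. \tag{2}$$

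**Result 1:** Under Assumptions 1–3, for almost every $x\in[0,1]^A$,

$$\frac{f^{or}(x)-g(x)}{\widehat{se}(x)}\to_dN(0,1),$$

and $n^{r/(2r+s)}\widehat{se}(x)$ lies between two positive constants with probability tending to one.

The rate $n^{-r/(2r+s)}$ is the pointwise minimax rate even when $A$ is known [Stone, 1980]. The limit is for a fixed $g$, and no undersmoothing is needed.

## 5 Variable Selection via Soft Decision Tree

### 5.1 The Transport Index

Take fixed finite weights with $\inf_jw_j>0$. Define a vector field $\phi$ on $[0,1]^A$ by

$$\phi_j=w_j\frac{\partial_jg}{\|\partial_jg\|},\qquad j\in A.$$

For $J\supsetneq A$ with $|J|\le k$, let $p(z|x)$ be the conditional density of $Z=X_{J\setminus A}$ given $X_A=x$. Set

$$S_J(x,z)=\phi(x)\cdot\nabla_x\log p(z|x),\qquad
\kappa_J=\sup_u\frac{E[uS_J]}{\sum_{l\in J\setminus A}w_l\|\partial_lu\|}. \tag{3}$$

The supremum is over $u\in H^1([0,1]^J)$ with nonzero denominator. The **transport index** is $\kappa=\sup_J\kappa_J$, where $J$ ranges over all such sets in the full list of covariates. If there is no such set, $\kappa=0$.

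**Result 2:** Under Assumptions 1 and 2:

- **1** The index $\kappa$ is finite, and
$$\kappa_J=\min_v\ \max_{l\in J\setminus A}\frac{\|v_l\|}{w_l}.$$
The minimum is over square-integrable velocity fields $v$ that solve the continuity equation
$$\phi(x)\cdot\nabla_xp(z|x)+\operatorname{div}_z\big(p(z|x)\,v(x,z)\big)=0 \tag{4}$$
with no flux through the boundary. Precisely, this means $E[uS_J]=\sum_l\langle v_l,\partial_lu\rangle$ for all $u\in H^1([0,1]^J)$.
- **2** If $J=A\cup\{l\}$ and $q_l(\tau|x)$ is the conditional $\tau$-quantile of $X_l$ given $X_A=x$, then
$$\kappa_J^2=\frac1{w_l^2}\,E\int_0^1\big(\phi(X_A)\cdot\nabla_xq_l(\tau|X_A)\big)^2d\tau. \tag{5}$$

Thus $\kappa_J$ is the least weighted speed at which the conditional law of $Z$ can be carried along as $x$ follows $\phi$. It is zero when $Z$ is independent of $X_A$.

Formula (5) shows the link with the linear theory. For linear $g$ and unit weights, $\phi$ is the vector of signs of the coefficients. The irrepresentable condition pairs this vector with the least squares slopes of $X_l$ on $X_A$. Here the slopes of all conditional quantiles take their place.

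### 5.2 Nonlinear Variable Selection with $L_1$ Regularization

Let $\delta=\{\log(nP)/(nh^k)\}^{1/2}$, and choose $h$ and $\lambda$ so that

$$\delta/h\to0,\qquad(\delta+h^2)/\lambda\to0,\qquad\lambda\to0. \tag{6}$$

This is possible whenever $\log P=o(n)$. For example, take $h\asymp\lambda\asymp\rho_n$, where

$$\rho_n=\{\log(nP)/n\}^{1/(k+4)}.$$

Let $\tilde f$ be any minimizer of (1) over $\mathcal T_h$, and let $\hat A=\{j:\|\partial_j\tilde f\|_n\ne0\}$. No thresholding is applied.

The adaptive weights of Wang [2019] are

$$\hat w_j=\|\partial_j\hat f\|_n^{-\gamma}, \tag{7}$$

where the pilot $\hat f$ minimizes $L_n$ over $\mathcal T_h$. We use the conventions $1/0=\infty$ and $\infty\cdot0=0$.

**Proposition 1:** Suppose that Assumptions 1 and 2 and condition (6) hold.

- **1** For fixed weights with $\kappa<1$, $\Pr(\hat A=A)\to1$.
- **2** For fixed weights with $\kappa>1$, $\Pr(\hat A\supsetneq A)\to1$.
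- **3** For the adaptive weights (7) with any fixed $\gamma>0$, $\Pr(\hat A=A)\to1$.

The proof is in Appendix 4. The threshold does not depend on the noise, on the degree $r$, or on the tuning within (6). With $w_j\equiv1$, parts 1 and 2 tell us when the pilot can be dropped.

### 5.3 Oracle Properties

We consider two estimators.

**(a) The refitted tree.** In the setting of part 1 or part 3 of Proposition 1, take the least squares fit in $V_{\hat A,h_{|\hat A|}}$.

**(b) The penalized tree itself.** Suppose that $\log P=o(n^{2r/(2r+k)})$. Compute the weights (7) from a pilot with mesh $h\asymp\rho_n$ and a fixed $\gamma$ such that $n\rho_n^\gamma\to0$. Minimize (1) with $\lambda=1/n$ over

$$\mathcal T^*=\bigcup_{1\le|J|\le k}V_{J,h_{|J|}}.$$

Any $\gamma\ge(k+4)(2r+k)/k$ is admissible. If $P$ grows polynomially, any $\gamma>k+4$ is admissible.

**Result 3:** Under Assumptions 1–3, let $\check f$ be either estimator. Then:

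- **1 Consistency in variable selection:** $\Pr(\{j:\|\partial_j\check f\|_n\ne0\}=A)\to1$.
- **2 Pointwise asymptotic normality:** for almost every $x_A$,
$$\frac{\check f(x)-g(x_A)}{\widehat{se}(x)}\to_dN(0,1).$$
Here (2) is computed with the selected variables in place of $A$, and it has exact order $n^{-r/(2r+s)}$ in probability.

A root-$n$ rate cannot hold over this class of functions. It is recovered by refitting in the parametric setting of Wang [2019]. Indeed, on the event $\hat A=A$, any estimator computed from the selected variables equals its oracle version. So if a logistic tree fitted to $X_A$ is root-$n$ normal, the same tree fitted to $X_{\hat A}$ has the same limit.

## 6 A Study of Two Covariates

Let $P=k=2$, $A=\{1\}$ and $w_1=w_2=1$. Write $\mu_x$ for the law of $X_2$ given $X_1=x$. With $W_2$ denoting the quadratic Wasserstein distance, put

$$K=\sup_{x\ne x'}\frac{W_2(\mu_x,\mu_{x'})}{|x-x'|}.$$

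**Result 4:** Under Assumptions 1 and 2 and condition (6):

- **1** If $K<1$, the unweighted penalty selects consistently for every nonconstant $g\in H^1$.
- **2** If $K>1$, there is a Lipschitz $g$ for which it includes $X_2$ with probability tending to one.

Correlations do not determine the outcome. Take $g(x)=x$ and the joint density

$$p(x,z)=1+a\cos(2\pi mx)\cos(2\pi z),\qquad0<a<1,\quad m\in\mathbb N.$$

Both marginals are uniform and $E(X_2|X_1)=1/2$, so the irrepresentable index of the linear Lasso is zero. The solution of (4) is $v=am\sin(2\pi mx)\sin(2\pi z)/p(x,z)$. Hence

$$\kappa^2=\|v\|^2\ge\frac{a^2m^2}{4(1+a)},$$

which exceeds one when $am\ge3$. The unweighted penalty then fails, although the density can be arbitrarily close to uniform. The adaptive penalty succeeds.

## 7 Conclusions

For soft trees on a grid, the derivative penalty has the oracle properties without a correctly specified finite model and with exponentially many covariates. Apart from the boundary case $\kappa=1$, the transport index decides exactly which fixed weights select consistently.

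The bound $k$ on the number of variables is fixed, and in high dimension the fit searches over subsets of that size. The covariates are continuous, and the limits are not uniform in $g$. We have not proved the threshold for trees with learned logistic gates, which enter here only as a refit, or for the kernel estimator of Rosasco et al. [2013].

## Appendix 1: Preliminary Lemmas

Constants $c,C$ do not depend on $n$, $h$ or $J$. By Assumption 2, $\|\cdot\|$ is uniformly equivalent to the Lebesgue $L_2$ norm for functions of at most $2k$ variables. We write $V_J$ for $V_{J,h}$.

Let $B_\nu$ be the uniform tensor product B-splines that do not vanish identically on $[0,1]^J$. They are nonnegative and sum to one. Each is supported in a cube of side $(r+1)h$ and satisfies $|\nabla B_\nu|\le C/h$. On each cell, the $(r+1)^{|J|}$ nonzero ones form a basis of the tensor product polynomials. Rescaling one cell therefore gives, for $f=\sum a_\nu B_\nu$,

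$$\|f\|^2\asymp h^{|J|}\sum_\nu a_\nu^2,\qquad\|\partial_jf\|\le\frac Ch\|f\|,\qquad\|f\|_\infty\le Ch^{-|J|/2}\|f\|. \tag{8}$$

For each fixed $u\in H^1([0,1]^J)$, there are $u_h\in V_J$ with

$$h^{-1}\|u-u_h\|+\|\nabla(u-u_h)\|\to0\qquad(h\to0). \tag{9}$$

To see this, note that the minimum of the left side over $V_J$ is a seminorm in $u$. It is at most $C\|\nabla u\|$: take $a_\nu$ to be the mean of $u$ over a cell in the support of $B_\nu$, and apply the Poincaré inequality on blocks of neighboring cells, as in Clément [1975]. For a polynomial $u$ it is $O(h)$: take $a_\nu$ to be the value at the center of $B_\nu$, a rule that reproduces affine functions. Polynomials are dense in $H^1$, so (9) follows. We write $g_h$ for this approximation of $g$.

Let $\mathcal W_J$ be the space of functions, possibly discontinuous, that are tensor product polynomials of degree $r$ on each cell. It contains $V_J$ and the first derivatives of its members. Almost surely, no observation lies on a cell boundary.

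**Lemma 1.** If $\delta\to0$, there is a random variable $\Delta=O_p(\delta)$ such that, for all $|J|\le k$ and all $a,b\in\mathcal W_J$,

$$|\langle a,b\rangle_n-\langle a,b\rangle|\le\Delta\|a\|\|b\|,\qquad|\langle Y,a\rangle_n-\langle g,a\rangle|\le\Delta\|a\|.$$

*Proof.* Choose a Lebesgue orthonormal polynomial basis on each cell, and collect these functions in a vector $\Psi_J(x)$. Then $|\Psi_J(x)|^2\le Ch^{-k}$.

The difference between the empirical and population Gram matrices is block diagonal, with blocks of bounded size. Each entry is a centered average of variables whose size and variance are at most $Ch^{-k}$. By Bernstein's inequality, its absolute value exceeds $t\delta$ with probability at most

$$2\exp\{-ct^2\log(nP)/(1+t\delta)\}.$$

Since $h^{-k}\le n$ eventually, there are at most $CnP^k$ entries over all $J$. A union bound with a large fixed $t$ gives the first claim.

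For the second claim, we use the following inequality of Pinelis [1994]. For independent random signs $\xi_i$ and fixed vectors $b_i$ in a Hilbert space,

$$\Pr\Big(\Big|\sum_i\xi_ib_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i|b_i|^2}\Big).$$

Symmetrize, condition on the data, and apply this with $b_i=Y_i\Psi_J(X_i)$ and a union bound over $J$. We obtain

$$E\max_J\Big|\frac1n\sum_iY_i\Psi_J(X_i)-E[Y\Psi_J]\Big|\le\frac{C\sqrt{h^{-k}\log(nP)}}n\,E\Big(\sum_iY_i^2\Big)^{1/2}\le C\delta.$$

Finally, $E[Y\Psi_J]=E[g\Psi_J]$. ∎

We work on the event $\Delta\le1/2$. On it, $L_n$ is strictly convex and coercive on each $V_J$, so all the minimizers we use exist. Moreover, for $f\in\mathcal T_h$, $\|\partial_jf\|_n=0$ holds exactly when $f$ does not depend on $x_j$.

**Lemma 2.** Suppose that $h\to0$ and $\delta\to0$, and put $L_n^*=\|Y\|_n^2-\|g\|^2$.

- (a) There is $c_1>0$ such that, with probability tending to one, $L_n(f)\ge L_n^*+c_1$ for every $f\in\mathcal T_h$ that omits a variable of $A$.
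- (b) $L_n(g_h)=L_n^*+o_p(1)$, and $\|\partial_jg_h\|_n\to_p\|\partial_jg\|$ for $j\in A$.

*Proof.* Lemma 1 gives

$$\big|L_n(f)-L_n^*-\|f-g\|^2\big|\le\Delta(2\|f\|+\|f\|^2)\le C\Delta(1+\|f-g\|^2).$$

If $f$ omits $j\in A$, then $\|f-g\|^2\ge c_0\int(g-\int g\,dx_j)^2dx_A$. This is positive because $\partial_jg\ne0$, which proves (a). Part (b) follows from the same display, (9) and Lemma 1. ∎

For $J\supset A$ with $|J|\le k$ and $u\in V_J$, write $u=u(x,z)$ with $x=x_A$. Define

$$\bar u(x)=\int u(x,z)\,dz,\qquad N(u)=\sum_{l\in J\setminus A}\|\partial_lu\|.$$

The tensor product structure gives $\bar u\in V_A$. Jensen's inequality and the Poincaré inequality in $z$ give

$$\|u-\bar u\|\le C\min\{\|u\|,N(u)\}. \tag{10}$$

We would like to subtract $E(u|X_A)$ from $u$, but this function need not belong to $V_A$. The next lemma provides a substitute.

**Lemma 3.** Let $u$ be as above and $M=\|u-\bar u\|$. There is $d\in V_J$ with $u-d\in V_A$ such that $e=E(d|X_A)$ satisfies

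$$\|d\|\le CM,\qquad\|e\|\le ChM,\qquad\|\nabla e\|\le CM. \tag{11}$$

Consequently, for every $f\in V_A$,

$$|\langle Y-f,d\rangle_n|\le C\{h\|g-f\|+\Delta(1+\|f\|)\}M. \tag{12}$$

*Proof.* If $J=A$, take $d=0$. Otherwise write $u-\bar u=\sum_\nu B_\nu(x)a_\nu(z)$, and let $m_\nu^2=\int a_\nu^2dz$. By (8), $h^s\sum m_\nu^2\le CM^2$. Choose $x_\nu\in[0,1]^A$ in the support of $B_\nu$, and set

$$d(x,z)=\sum_\nu B_\nu(x)\Big\{a_\nu(z)-\int a_\nu(z')p(z'|x_\nu)\,dz'\Big\}.$$

Then $u-d\in V_A$. Each subtracted integral is at most $Cm_\nu$ in absolute value, so $\|d\|\le CM$. Also,

$$e(x)=\sum_\nu B_\nu(x)\int a_\nu(z)\{p(z|x)-p(z|x_\nu)\}\,dz.$$

By Assumption 2, $p(z|x)$ is uniformly Lipschitz. On the support of $B_\nu$, the integral is therefore bounded by $Chm_\nu$ and its gradient by $Cm_\nu$. On any cell, this gives $|e|\le Ch\sum m_\nu$ and $|\nabla e|\le C\sum m_\nu$, where the sums run over the boundedly many splines active there. Squaring and integrating proves (11).

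Since $g-f$ depends only on $X_A$, we have $\langle g-f,d\rangle=\langle g-f,e\rangle$. Now (12) follows from Lemma 1. ∎

## Appendix 2: Proof for Result 1

Let $h=h_s$, and let $B(x)$ be the vector of B-splines on $[0,1]^A$. In this appendix, $X_i$ denotes the relevant coordinates only. With $G=n^{-1}\sum_iB(X_i)B(X_i)^\top$,

$$\alpha_i(x)=n^{-1}B(x)^\top G^{-1}B(X_i).$$

**The weights.** Apply Lemma 1 to these $s$ covariates alone, with $k=s$. Together with (8), it shows that the spectrum of $G$ lies in $[ah^s,bh^s]$ with probability tending to one, for constants $0<a<b$. On this event,

$$G^{-1}=(bh^s)^{-1}\sum_{t\ge0}\big(I-G/(bh^s)\big)^t.$$

The $t$-th power has norm at most $(1-a/b)^t$, and its $(\nu,\nu')$ entry vanishes if $|\nu-\nu'|_\infty>rt$. The entries of $G^{-1}$ thus decay exponentially, as in Demko [1977]. Since $|B(x)|\asymp1$, we get

$$|\alpha_i(x)|\le\frac C{nh^s}e^{-c|X_i-x|/h},\qquad
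\sum_i\alpha_i(x)^2=\frac{B(x)^\top G^{-1}B(x)}n\asymp\frac1{nh^s}\asymp h^{2r}. \tag{13}$$

**The bias.** By Rademacher's theorem, the derivatives of $g$ of order $r-1$ are differentiable at almost every interior point. Fix such a point $x$, and let $R$ be the remainder of the Taylor polynomial of degree $r$ at $x$. Then $|R(y)|\le C|y-x|^r$ on the cube, and $R(y)=o(|y-x|^r)$ as $y\to x$. Extend $R$ by zero outside the cube.

Least squares reproduces the Taylor polynomial, so the conditional bias is $\sum_i\alpha_i(x)R(X_i)$. By (13), it is bounded in absolute value by a variable with expectation at most

$$C\int e^{-c|t|}|R(x+ht)|\,dt=o(h^r),$$

where we used dominated convergence.

**The noise.** Put $\sigma_n^2=\sum_i\alpha_i(x)^2E(\varepsilon_i^2|X_i)\asymp h^{2r}$. By (13), $\max_i|\alpha_i(x)|/\sigma_n\le C(nh^s)^{-1/2}\to0$. Lyapunov's theorem, applied conditionally on the covariates, gives $\sum_i\alpha_i(x)\varepsilon_i/\sigma_n\to_dN(0,1)$.

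**The standard error.** The conditional Chebyshev inequality and the fourth moment bound give $\sum_i\alpha_i(x)^2\varepsilon_i^2/\sigma_n^2\to_p1$. Next,

$$Y_i-f^{or}(x)-\varepsilon_i=\{g(X_i)-g(x)\}+\{g(x)-f^{or}(x)\}.$$

By (13) and the Lipschitz property of $g$, $\sum_i\alpha_i(x)^2\{g(X_i)-g(x)\}^2=O_p(h^2\sigma_n^2)$. The second bracket is $o_p(1)$ and does not depend on $i$. The triangle inequality gives $\widehat{se}(x)/\sigma_n\to_p1$. ∎

## Appendix 3: Proof for Results 2 and 4

**Result 2, part 1.** Differentiating $\int p(z|x)dz=1$ gives $E(S_J|X_A)=0$. Also $\|S_J\|\le C$, because $\nabla_x\log p$ is uniformly bounded. The Poincaré inequality then yields, for all $u\in H^1([0,1]^J)$,

$$|E[uS_J]|=|E[(u-\bar u)S_J]|\le CN(u). \tag{14}$$

Hence $\kappa\le C/\inf_lw_l$.

Give $L_2^{J\setminus A}$ the norm $\sum_lw_l\|a_l\|$, whose dual norm is $\max_l\|v_l\|/w_l$. By (14), the map $(\partial_lu)_l\mapsto E[uS_J]$ is a well-defined linear functional on a subspace, and its norm is $\kappa_J$. The solutions of (4) are exactly its bounded extensions to the whole space. Each has norm at least $\kappa_J$, and the Hahn–Banach theorem provides one with equality.

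**Result 2, part 2.** Let $F(z|x)$ be the conditional distribution function. Since $\nabla_xF$ vanishes at $z=0$ and $z=1$, integration by parts in $z$ shows that

$$v=-\phi\cdot\nabla_xF(z|x)/p(z|x)$$

solves (4). It is the only solution, because the functions $\partial_zu$ are dense in $L_2$.

The map $(x,z)\mapsto(x,F(z|x))$ is bi-Lipschitz. We may therefore differentiate $F(q_l(\tau|x)|x)=\tau$ almost everywhere, which gives $v(x,q_l(\tau|x))=\phi(x)\cdot\nabla_xq_l(\tau|x)$. Changing variables from $z$ to $\tau$ proves (5). ∎

**Result 4.** Put $b(x)^2=\int_0^1(\partial_xq_2(\tau|x))^2d\tau$. On the line,

$$W_2(\mu_x,\mu_{x'})=\|q_2(\cdot|x)-q_2(\cdot|x')\|_{L_2(0,1)}.$$

So $K$ is the Lipschitz constant of a curve in a Hilbert space whose speed is $b$, and $K=\operatorname{ess\,sup}b$. By (5),

$$\kappa^2=\frac{E[g'(X_1)^2b(X_1)^2]}{E[g'(X_1)^2]}\le K^2.$$

If $K>1$, let $g'$ be the indicator of the set $\{b>(1+K)/2\}$, which has positive measure. Then $g$ is Lipschitz and $\kappa>1$. Both claims now follow from Proposition 1. ∎

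## Appendix 4: Proof for Proposition 1

All $o_p$ and $O_p$ terms below are uniform in $J$ and $u$.

**Step 1: A basic inequality and the pilot.** Set $\eta=\|g-g_h\|+\Delta(1+\|g_h\|)$. By (6) and (9), $\eta=o_p(h)$. For $J\supset A$, $f\in V_J$ and $t=\|f-g_h\|$, Lemma 1 gives

$$L_n(f)-L_n(g_h)=\|f-g_h\|_n^2-2\langle Y-g_h,f-g_h\rangle_n\ge\tfrac12t^2-2\eta t\ge\tfrac14t^2-4\eta^2. \tag{15}$$

By Lemma 2, the pilot uses every variable of $A$ with probability tending to one. Then (15) gives $\|\hat f-g_h\|\le4\eta$, and (8) gives $\max_j\|\partial_j(\hat f-g_h)\|=o_p(1)$. Therefore

$$\hat w_j\to_p\|\partial_jg\|^{-\gamma}\quad(j\in A),\qquad\min_{l\notin A}\hat w_l\to_p\infty. \tag{16}$$

From now on, $w$ denotes either the fixed or the adaptive weights. In both cases $w_j\to_p\omega_j\in(0,\infty)$ for $j\in A$. We define $\phi$ and $S_J$ with these limits, so (14) holds in both cases.

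Since $\lambda\to0$, we have $Q(g_h)=L_n^*+o_p(1)$. Lemma 2(a) now implies

$$\Pr(\hat A\supset A)\to1. \tag{17}$$

**Step 2: The restricted minimizer converges in $H^1$.** Let $f^\circ$ be the unique minimizer of $Q$ on $V_A$. From $Q(f^\circ)\le Q(g_h)$ and (15),

$$\tfrac14\|f^\circ-g_h\|^2+\lambda\sum_{j\in A}w_j\|\partial_jf^\circ\|_n\le4\eta^2+\lambda\sum_{j\in A}w_j\|\partial_jg_h\|_n.$$

As $h^2=o(\lambda)$, Lemmas 1 and 2 give

$$\|f^\circ-g\|=O_p(\sqrt\lambda),\qquad\sum_{j\in A}\omega_j\|\partial_jf^\circ\|\le\sum_{j\in A}\omega_j\|\partial_jg\|+o_p(1). \tag{18}$$

Every subsequence has a further subsequence along which $\|f^\circ-g\|$ and the last remainder tend to zero almost surely. Along it, the derivatives $\partial_jf^\circ$ are bounded in $L_2$, so they converge weakly to $\partial_jg$. Weak lower semicontinuity gives $\liminf\|\partial_jf^\circ\|\ge\|\partial_jg\|$ for each $j$. By (18), each norm must then converge. In a Hilbert space, weak convergence together with convergence of norms implies strong convergence. Hence

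$$\phi_j^\circ:=w_j\frac{\partial_jf^\circ}{\|\partial_jf^\circ\|_n}\quad\text{satisfies}\quad\|\phi_j^\circ-\phi_j\|\to_p0,\qquad j\in A, \tag{19}$$

and the denominators are positive with probability tending to one.

**Step 3: The first variation.** For $J\supsetneq A$ with $|J|\le k$ and $u\in V_J$, define

$$\Lambda(u)=-2\langle Y-f^\circ,u\rangle_n+\lambda\sum_{j\in A}\langle\phi_j^\circ,\partial_ju\rangle_n.$$

The one-sided derivative of $Q$ at $f^\circ$ in the direction $u$ is

$$Q'(u)=\Lambda(u)+\lambda\sum_{l\in J\setminus A}w_l\|\partial_lu\|_n. \tag{20}$$

We claim that

$$\Lambda(u)=-\lambda E[uS_J]+o_p(\lambda)N(u). \tag{21}$$

The first order condition for $f^\circ$ says that $\Lambda$ vanishes on $V_A$. So $\Lambda(u)=\Lambda(d)$, with $d$ and $e$ as in Lemma 3. By (10), (12) and (18),

$$|\langle Y-f^\circ,d\rangle_n|\le O_p(h\sqrt\lambda+\delta)N(u)=o_p(\lambda)N(u).$$

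For the penalty term, $\phi_j^\circ$ and $\partial_jd$ both belong to $\mathcal W_J$. Lemma 1, (8) and (11) give

$$|\langle\phi_j^\circ,\partial_jd\rangle_n-\langle\phi_j^\circ,\partial_jd\rangle|\le O_p(\delta/h)N(u)=o_p(1)N(u).$$

Both factors in $e(x)=\int d(x,z)p(z|x)dz$ are Lipschitz. Differentiating under the integral gives

$$E(\nabla_xd\,|X_A)=\nabla e-E(d\,\nabla_x\log p\,|X_A).$$

Since $\phi^\circ$ is a function of $x$ alone,

$$\begin{aligned}\sum_{j\in A}\langle\phi_j^\circ,\partial_jd\rangle&=\sum_{j\in A}\langle\phi_j^\circ,\ \partial_je-d\,\partial_j\log p\rangle\\&=\sum_{j\in A}\langle\phi_j,\partial_je\rangle-E[dS_J]+o_p(1)N(u).\end{aligned}$$

The second equality uses (11), (19) and the boundedness of $\nabla_x\log p$. Moreover $E[dS_J]=E[uS_J]$, because $u-d\in V_A$ and $E(S_J|X_A)=0$.

It remains to bound the term containing $\nabla e$. Let $p_A$ be the density of $X_A$. Given $\zeta>0$, choose a smooth vector field $\psi$, compactly supported in $(0,1)^A$, within $\zeta$ of $p_A\phi$ in Lebesgue $L_2$. This choice does not depend on $n$, $J$ or $u$. Integration by parts and (11) give

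$$\Big|\int p_A\phi\cdot\nabla e\Big|\le C\zeta\|\nabla e\|+\Big|\int e\operatorname{div}\psi\Big|\le(C\zeta+C_\psi h)N(u).$$

Letting $h\to0$ and then $\zeta\to0$ proves (21).

**Step 4: Parts 1 and 3.** By Lemma 1, $\|\partial_lu\|_n\ge(1-\Delta)\|\partial_lu\|$. For fixed weights, (3), (20), (21) and $\inf w_l>0$ yield

$$Q'(u)\ge\lambda\{1-\kappa-o_p(1)\}\sum_{l\in J\setminus A}w_l\|\partial_lu\|.$$

For adaptive weights, (14) yields

$$Q'(u)\ge\lambda\Big\{\tfrac12\min_{l\notin A}\hat w_l-C-o_p(1)\Big\}N(u).$$

Use $\kappa<1$ in the first case and (16) in the second. With probability tending to one, $Q'(u)>0$ for all $J$ and all $u\in V_J\setminus V_A$ at once. By convexity,

$$Q(f^\circ+u)\ge Q(f^\circ)+Q'(u)>Q(f^\circ).$$

Together with (17), this gives $\tilde f=f^\circ$ and $\hat A=A$.

**Step 5: Part 2.** If $\kappa>1$, there are a fixed $J$ and a fixed $u\in H^1([0,1]^J)$ with

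$$E[uS_J]>\sum_{l\in J\setminus A}w_l\|\partial_lu\|.$$

The covariates in $J$ are observed for large $n$. Take $u_h$ from (9). By (20), (21) and Lemma 1,

$$Q'(u_h)/\lambda\to_p-E[uS_J]+\sum_{l\in J\setminus A}w_l\|\partial_lu\|<0.$$

With probability tending to one, some member of $V_J$ therefore has a smaller criterion than every member of $V_A$. Hence $\hat A\not\subset A$, and (17) gives $\hat A\supsetneq A$. ∎

## Appendix 5: Proof for Result 3

**Estimator (a).** By Proposition 1, it equals $f^{or}$ with probability tending to one. Lemma 2, applied to the covariates in $A$ alone with $k=s$ and $h=h_s$, shows that $f^{or}$ uses all of them with probability tending to one. Result 1 gives the limit law.

**Estimator (b).** The proof has three steps.

**Step 1: A rate for the pilot.** The pilot mesh $h\asymp\rho_n$ has $\delta\asymp h^2$, so (15) and (16) apply. With probability tending to one, $\hat f$ is the least squares fit in some $V_J$ with $J\supset A$.

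Let $f_A$ be the least squares fit in $V_A$ at the same mesh. By (15), $\|f_A-g\|=o_p(h)$. Put $u=\hat f-f_A$ and take $d$ from Lemma 3. The normal equations for the two fits, followed by (12) and (10), give

$$\|u\|_n^2=\langle Y-f_A,u\rangle_n=\langle Y-f_A,d\rangle_n\le O_p(h^2)\|u\|.$$

Thus $\|u\|=O_p(h^2)$. For $l\notin A$ we have $\partial_l\hat f=\partial_lu$, so (8) gives $\max_{l\notin A}\|\partial_l\hat f\|_n=O_p(\rho_n)$. Since $\lambda=1/n$ and $n\rho_n^\gamma\to0$,

$$\lambda\min_{l\notin A}\hat w_l\to_p\infty,\qquad\max_{j\in A}\hat w_j=O_p(1). \tag{22}$$

**Step 2: Selection.** For every $j\le k$,

$$\frac{\log(nP)}{nh_j^j}\asymp\log(nP)\,n^{-2r/(2r+j)}\to0.$$

The proofs of Lemma 1 and Lemma 2(a) therefore apply with $(k,h)$ replaced by $(j,h_j)$. The proof of Lemma 2(b) applies with $(s,h_s)$, and it gives $Q(g_{h_s})=L_n^*+o_p(1)$. So, with probability tending to one, every minimizer $f$ over $\mathcal T^*$ uses all the variables of $A$.

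Suppose that such an $f$ lies in $V_{J,h_j}$, where $J\supsetneq A$ and $j=|J|$. The meshes are dyadic and $h_j\ge h_s$, so

$$\bar f\in V_{A,h_j}\subset V_{A,h_s}\subset\mathcal T^*.$$

From $Q(f)\le Q(0)$ we get $\|Y-f\|_n\le\|Y\|_n$ and $\|f\|=O_p(1)$. By (8), (10) and Lemma 1, replacing $f$ by $\bar f$ has three effects:

- The loss rises by at most $\|f-\bar f\|_n(2\|Y-f\|_n+\|f-\bar f\|_n)=O_p(1)N(f)$.
- The penalty on $A$ rises by at most $O_p(\lambda/h_j)N(f)=o_p(1)N(f)$.
- The penalty outside $A$ falls by at least $\tfrac12\lambda\min_{l\notin A}\hat w_l\,N(f)$.

By (22), optimality forces $N(f)=0$ with probability tending to one. Hence $\check f\in V_{A,h_s}$, and it selects exactly $A$.

**Step 3: Normality.** Put $u=\check f-f^{or}\in V_{A,h_s}$. The normal equations for $f^{or}$ and the inequality $Q(\check f)\le Q(f^{or})$ give

$$\|u\|_n^2=L_n(\check f)-L_n(f^{or})\le\lambda\sum_{j\in A}\hat w_j\|\partial_ju\|_n\le O_p(\lambda/h_s)\|u\|.$$

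By (8) and $r\ge1$,

$$\|u\|_\infty=O_p(n^{-1}h_s^{-1-s/2})=O_p(n^{-1/2})=o_p(n^{-r/(2r+s)}).$$

The limit law now follows from Result 1. ∎
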